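# Generalization of maximum excluding ellipsoids at all centers at once: a sharp bound with exponent 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ME² algorithm of Metzler et al. fits one ellipsoid around each minority example, and all these ellipsoids are trained on the same n i.i.d. majority examples. Its generalization guarantee concerns one center and reaches p centers through a union bound. We show that this union bound is not optimal. Let B be the bound on the radius, λ the weight of the Frobenius penalty, and k = B/λ. For any set of p candidate centers independent of the sample, with probability 1 − δ, the gap between true and empirical hinge risk is at most a universal constant times

$$B\left(\frac kn+\frac{\min(k,\ln p)^{3/8}}{\sqrt n}+\sqrt{\frac{\ln(2/\delta)}n}\right)$$

at every center. The data need not be bounded and the dimension does not appear. The set of candidates may be the whole space, and in that case the center and both regularization parameters may be selected after seeing the data. Once capped at B, the bound is optimal up to constants in the worst case over dimensions, distributions and centers, provided the radius penalty has weight at least 1/B and δ is below a universal constant.

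## 1. Introduction

In fraud detection and similar tasks, a few positive examples are surrounded by a great many negative ones. Metzler et al. [12] proposed to describe the neighborhood of each positive example c by a large ellipsoid that leaves out most negatives. Their algorithm, ME² (Maximum Excluding Ellipsoids), learns a Mahalanobis matrix and a radius R ≤ B by minimizing a hinge loss. A penalty of weight λ acts on the matrix and a penalty of weight μ acts on the radius.

For data of norm at most K, they showed that ME² is uniformly stable in the sense of Bousquet and Elisseeff [3], with a constant of order

$$\gamma=\frac{\max(1,4K^2)^2}{n\min(\lambda,\mu)}.$$

Their main theorem bounds the generalization gap at one center by $O\big((n\gamma+B)\sqrt{\ln(2/\delta)/n}\big)$.

Stability bounds have since been sharpened by Feldman and Vondrák [8], by Bousquet et al. [4], and by Nguyen-Cung and Nguyen [14,15], who removed the last factor ln n. Together with a union bound over p centers, the best of these results gives

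$$O\left(\gamma\ln\frac{2p}{\delta}+B\sqrt{\frac{\ln(2p/\delta)}n}\right).\tag{1}$$

For a single learner, this is all that uniform stability can provide [7,15]. A second family of results relies on Rademacher complexity. It includes norm-based bounds for metric learning [5,17] and localized bounds for one strongly convex objective [16]. Foster et al. [9] combine stability and complexity for general data-dependent hypothesis sets. None of these works exploits the relation between the ME² problems solved at different centers.

In this paper, we show that this relation is strong. Our contributions are the following.

1. We improve both terms of (1). The first becomes min(B, 4K²)²/(λn), with no logarithm and no dependence on μ. In the second, the contribution $\sqrt{\ln p}$ of the centers becomes $\min(k,\ln p)^{3/8}$, with k ≤ B/λ. Both K and p may be infinite (Theorem 1).
2. We obtain a guarantee that holds simultaneously for all centers and all λ, μ > 0 (Corollary 1). Choosing them from the data costs $Bk^{3/8}/\sqrt n$, whereas the norm of the matrix alone would give $B\sqrt{k/n}$.
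3. We prove a matching lower bound for μ ≥ 1/B and small δ, when neither the dimension nor K is restricted (Theorem 2). In particular, the exponent 3/8 is exact.

Section 2 presents the problem and the properties of its dual. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes.

## 2. ME² and its dual weights

### 2.1. Problem formulation

We write |·| for the Euclidean norm and ‖·‖ for the Frobenius norm. The symbols ≲, ≳ and O(·) hide universal constants only.

Let S = (x₁, …, xₙ) be drawn i.i.d. from a distribution P on ℝᵈ. For a center c, the true risk is

$$L(M,R)=\mathbb E_{x\sim P}\big[R-(x-c)^TM(x-c)\big]_+ ,$$

and $L_S(M,R)$ is the corresponding average over S. ME² [12, Problem (2)] returns the unique solution of

$$\min_{M=M^T,\ 0\le R\le B}\ L_S(M,R)+\mu(B-R)^2+\lambda\|M-I\|^2 .\tag{2}$$

Let 𝒞 ⊆ ℝᵈ be a fixed nonempty set of candidate centers, of cardinality p ≤ ∞. Random centers independent of S are handled by conditioning. Let D ∈ (0, B] be such that either D = B, or |x − c|² ≤ D for all c ∈ 𝒞 and all x in the support of P. The choice D = B is always allowed, and under the assumptions of [12] one may take D = min(B, 4K²). We set

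$$k=\frac{D^2}{\lambda B},\qquad m=\min(k,\ln p).$$

Dividing the points by √B and the objective by B replaces (B, D, λ, μ) by (1, D/B, λ/B, μB) and preserves k. **We therefore take B = 1**, except in the statements of Theorems 1 and 2 and Corollary 1.

### 2.2. Dual version

Let Q be the uniform measure on a finite list of points from the support of P. Functions are defined on the indices of the list, Q[f] is the mean of f, and $\|f\|_Q^2=Q[f^2]$. A *density* is a function ω with values in [0, 2] and Q[ω] = 1.

For a parameter θ = (c, R, β) ∈ 𝒞 × [0, 1] × [1/2, 1] and a symmetric matrix A, put z = x − c and

$$s_{\theta,A}=R-|z|^2-z^TAz,\qquad \ell_{\theta,A}=[s_{\theta,A}]_+,\qquad F^\omega_\theta(A)=\beta\, Q[\omega\,\ell_{\theta,A}]+\lambda\|A\|^2 .$$

We denote the minimizer of $F^\omega_\theta$ by $A^\omega_\theta$, its loss by $\ell^\omega_\theta$, and the minimum by $V^\omega_\theta$. A star replaces ω when ω ≡ 1.

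Suppose that (M, R) solves (2) with some μ > 0 and some λ′ ∈ [λ, 2λ] in place of λ. Then M − I minimizes the above objective on the sample, for θ = (c, R, λ/λ′). A bound that is uniform in θ thus covers all these problems.

For a weight function w ≥ 0, define

$$A(c,w)=\frac{Q[w\,zz^T]}{2\lambda},\qquad \Psi_\theta(w)=Q[w(R-|z|^2)]-\lambda\|A(c,w)\|^2 .$$

The subgradient condition gives the closed form of [12]: $A^\omega_\theta=A(c,w)$ for some *dual weights* 0 ≤ w ≤ βω. These equal βω where the score $s=s_{\theta,A^\omega_\theta}$ is positive, and vanish where it is negative. In particular, $A^\omega_\theta\succeq0$ and $0\le\ell^\omega_\theta\le1$. Expanding the square gives, for 0 ≤ v ≤ βω,

$$V^\omega_\theta-\Psi_\theta(v)=Q[\beta\omega\ell^\omega_\theta-vs]+\lambda\|A(c,v)-A^\omega_\theta\|^2\ \ge\ \lambda\|A(c,v)-A^\omega_\theta\|^2,\tag{3}$$

and $V^\omega_\theta=\Psi_\theta(w)$.

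**Definition 1.** A weight w is *admissible at c* if 0 ≤ w ≤ 2, its *mass* Q[w] is at most 1, and both |z|² ≤ D and $z^TA(c,w)z\le1$ hold wherever w > 0.

Dual weights are admissible, whatever the density. If w is admissible and 0 ≤ v ≤ w, then v is admissible. We will also use that 0 ⪯ A ⪯ A′ implies ‖A‖ ≤ ‖A′‖.

**Lemma 1.**

(a) If w ≥ 0 and $z^TA(c,w)z\le b$ on the support of w, then $Q[w(z^T\Delta z)^2]\le2\lambda b\|\Delta\|^2$ for every symmetric Δ.

(b) Let w be admissible at c, with mass ν > 0 and mean $\bar x=Q[wx]/\nu$. Then

$$\|A(c,w)\|^2\le\frac{\nu}{2\lambda},\qquad |\bar x-c|\le\min\big(\sqrt D,\ (2\lambda/\nu)^{1/4}\big).$$

(c) For A ⪰ 0, the excess $E_\theta(A)=F^*_\theta(A)-V^*_\theta$ satisfies

$$\lambda\|A-A^*_\theta\|^2\le E_\theta(A),\qquad \|\ell_{\theta,A}-\ell^*_\theta\|_Q^2\le16E_\theta(A).$$

*Proof.* (a) This is Schur's test for the nonnegative kernel $\langle z_x,z_y\rangle^2$. Let $f=z^T\Delta z$. Since $f(x)f(y)\le(f(x)^2+f(y)^2)/2$,

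$$\|Q[wfzz^T]\|^2\le Q_x\Big[w(x)f(x)^2\,Q_y[w(y)\langle z_x,z_y\rangle^2]\Big]\le2\lambda b\,Q[wf^2].$$

As $Q[wf^2]=\langle\Delta,Q[wfzz^T]\rangle$, the Cauchy–Schwarz inequality concludes.

(b) We have $2\lambda\|A(c,w)\|^2=Q[w\,z^TA(c,w)z]\le\nu$. The bounds on the mean follow from |z| ≤ √D and from $2\lambda A(c,w)\succeq\nu(\bar x-c)(\bar x-c)^T$.

(c) Let w ≤ 1 be dual weights for $A^*_\theta$. Put $\Delta=A-A^*_\theta$ and $\rho=\beta\ell_{\theta,A}-ws_{\theta,A}\ge0$. Then

$$E_\theta(A)=Q[\rho]+\lambda\|\Delta\|^2,\qquad \beta(\ell_{\theta,A}-\ell^*_\theta)=\rho-w\,z^T\Delta z .$$

The first identity gives the first claim. Since losses lie in [0, 1], the second gives $\beta|\ell_{\theta,A}-\ell^*_\theta|\le\min(1,\rho)+w|z^T\Delta z|$. By (a),

$$\beta^2\|\ell_{\theta,A}-\ell^*_\theta\|_Q^2\le2Q[\rho]+4\lambda\|\Delta\|^2\le4E_\theta(A).\qquad\square$$

Part (c) is a Bernstein condition whose constant does not depend on λ.

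## 3. Generalization guarantees

### 3.1. Symmetrization and standard tools

We use the classical double sample argument, which is also applied to data-dependent classes in [9]. Fix x₁, …, x₂ₙ, let Q be the uniform measure on them, and fix a finite set Θ of parameters.

For independent uniform signs σ₁, …, σₙ, let $\omega_\sigma$ be the density equal to 1 + σᵢ at index i and to 1 − σᵢ at index n + i. It selects one training point from each pair. Put

$$X(f)=Q[(1-\omega_\sigma)f]=\frac1{2n}\sum_{i=1}^n\sigma_i\big(f(x_{n+i})-f(x_i)\big),\qquad \mathcal R(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}|X(f)| .$$

The vector of coefficients of X(f) has norm at most $\|f\|_Q/\sqrt n$. We need four standard facts.

**(T1) Chaining** [2, Ch. 13]. A class of [0, 1]-valued functions with covering numbers N(ε) for $\|\cdot\|_Q$ satisfies

$$\mathcal R(\mathcal F)\lesssim n^{-1/2}\Big(1+\int_0^1\sqrt{\ln N(\varepsilon)}\,d\varepsilon\Big).$$

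**(T2) Concentration of convex Lipschitz functions** [2, Thm 6.10], with a union bound. Suppose $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_N$ and $\|f\|_Q\le r$ on 𝓕. With probability at least $1-e^{-t}$,

$$\sup_{f\in\mathcal F}|X(f)|\le\max_j\mathcal R(\mathcal F_j)+O\big(r\sqrt{(\ln N+t)/n}\big).$$

**(T3) Vector contraction** [10], applied to linear classes. Suppose that each member of a class of [0, 1]-valued functions has the form

$$f(x)=\psi_x\big(\langle u_1,\varphi_1(x)\rangle,\dots,\langle u_q,\varphi_q(x)\rangle\big),\qquad q\le5.$$

Here the O(1)-Lipschitz maps $\psi_x$ and the Hilbert-valued maps $\varphi_j$ do not depend on f. If $|u_j|\le a_j$ and $|\varphi_j(x)|\le b_j$, then $\mathcal R(\mathcal F)\lesssim(1+\sum_ja_jb_j)/\sqrt n$.

**(T4) Entropy of ellipsoids.** For Σ ⪰ 0, the image of the unit ball under $\Sigma^{1/2}$ can be split into $\exp O(\|\Sigma\|^2/\varepsilon^4)$ sets of diameter at most ε.

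To see (T4), discard the semi-axes sᵢ ≤ ε. A volume comparison covers the remaining ellipsoid by $\prod(3s_i/\varepsilon)$ balls of radius ε. Then use ln(3t) ≤ 2t⁴ for t ≥ 1 and $\sum s_i^4=\|\Sigma\|^2$, and rescale ε.

### 3.2. Generalization bound

We first compare the solutions at two centers. The Euclidean distance is unsuitable for this, since its covering numbers depend on d.

**Definition 2.** Let $\tau(x)=|x-c|^2-|x-c'|^2$. The parameters θ = (c, R, β) and θ′ = (c′, R′, β′) are *η-close* if |R − R′| ≤ η², |β − β′| ≤ η², and every w admissible at c or at c′ satisfies

$$Q\big[w\min(1,\kappa_w|\tau|)\big]\le\eta^2,\qquad\text{where }\ \kappa_w=1+\sqrt{Q[w]/\lambda}.$$

**Lemma 2.** Let θ and θ′ be η-close, let ω be a density, and let w be dual weights for $A^\omega_\theta$. There is a weight 0 ≤ v ≤ w such that

$$Q[w-v]\le3\eta^2,\qquad \lambda\|A(c',v)-A^\omega_{\theta'}\|^2\le12\eta^2 .$$

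Moreover, $\|\ell^*_\theta-\ell^*_{\theta'}\|_Q\lesssim\eta$.

*Proof.* Write ν = Q[w], κ = κ_w and z′ = x − c′. Set

$$v=\min(1,\beta'/\beta)\,w\,\mathbf 1\{\kappa|\tau|\le1\}.$$

Then v ≤ β′ω and Q[w − v] ≤ 3η². Also, $\kappa^2Q[v\tau^2]\le\kappa Q[v|\tau|]\le\eta^2$.

Let $N=z^TA(c,v)z$ and $N'=z'^TA(c',v)z'$. We have N ≤ 1 on the support of w. By polarization,

$$\langle z'_x,z'_y\rangle=\langle z_x,z_y\rangle-\tfrac12\big(\tau(x)+\tau(y)\big).$$

Consequently,

$$N'(x)-N(x)=-\frac1{2\lambda}Q_y\big[v(y)\langle z_x,z_y\rangle(\tau(x)+\tau(y))\big]+\xi(x),$$

where

$$\xi(x)=\frac{Q_y[v(y)(\tau(x)+\tau(y))^2]}{8\lambda}\le\frac{\nu\tau(x)^2+Q[v\tau^2]}{4\lambda}.$$

On the support of v we have ξ ≤ 1/2, and hence N′ ≤ 2N + 2ξ ≤ 3. On the same set, Cauchy–Schwarz gives $Q_y[v(y)|\langle z_x,z_y\rangle|]\le\sqrt{2\lambda\nu}$. By symmetry in x and y,

$$Q[v|N'-N|]\le\sqrt{2\nu/\lambda}\;Q[v|\tau|]+\frac\nu{2\lambda}Q[v\tau^2]\le2\eta^2 .\tag{4}$$

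Since $\lambda\|A(c,v)\|^2=Q[vN]/2$, and likewise at c′, we obtain

$$V^\omega_{\theta'}\ge\Psi_{\theta'}(v)\ge\Psi_\theta(v)-3\eta^2\ge\Psi_\theta(w)-6\eta^2=V^\omega_\theta-6\eta^2 .$$

Exchanging θ and θ′ gives $V^\omega_\theta\ge V^\omega_{\theta'}-6\eta^2$. Thus $V^\omega_{\theta'}-\Psi_{\theta'}(v)\le12\eta^2$, and (3) proves the first assertion.

Now let ω ≡ 1. Denote by s and s′ the two optimal scores, and put $\tilde s=s_{\theta',A(c',v)}$. Then

$$s-\tilde s=R-R'-\tau+N'-N-z^TA(c,w-v)z .$$

We have $Q[v\,z^TA(c,w-v)z]=Q[(w-v)N]\le3\eta^2$. With (4), this gives $Q[v|s-\tilde s|]\lesssim\eta^2$. Lemma 1(a), applied at c′ with b = 3, gives $Q[v(\tilde s-s')^2]\lesssim\eta^2$. Since

$$\min(1,(s-s')^2)\le2|s-\tilde s|+2(\tilde s-s')^2,$$

it follows that $Q[w\min(1,(s-s')^2)]\lesssim\eta^2$. The same holds for the dual weights w′ at θ′.

Wherever the two losses differ, one score is positive, so w + w′ ≥ 1/2. Their difference is at most min(1, |s − s′|), which proves the last assertion. □

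The next lemma shows that few cells suffice to make all parameters close, in any dimension. Its proof replaces a family of weights by a single one. This is a change of density in the spirit of Maurey [11], obtained from the optimality condition for log-optimal portfolios [6, Ch. 16].

**Lemma 3.** For η ∈ (0, 1], the set Θ can be partitioned into $\exp O(\eta^{-8})$ cells of pairwise η-close parameters. Each cell either is *light*, meaning that all weights admissible at its centers have mass at most η², or satisfies the following for each of its centers c₀.

(i) If c is a center of the cell and w is admissible at c, then $|c-c_0|\le4\sqrt D$ and $\sqrt{Q[w]}\,|c-c_0|\lesssim\lambda^{1/4}$.

(ii) Let v range over the weights of mass at least η² that are admissible at some center of the cell. The vectors

$$b(v)=\frac{Q[v(x-c_0)]}{\sqrt{2\lambda Q[v]}}$$

have norm $O(\lambda^{-1/4})$, and can be split into $\exp O(\eta^{-8})$ sets of diameter $O(\eta\lambda^{-1/4})$.

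*Proof.* Splitting the ranges of R and β costs a factor O(η⁻⁴), so we only need to partition the centers. Let ν(c) be the supremum of the masses of the weights admissible at c. The centers with ν(c) ≤ η² form the light cells, where the condition on τ is automatic.

*Anchors.* Fix ν = 2⁻ʲ ∈ (η², 1], and consider the centers with ν/2 < ν(c) ≤ ν. For each of them, choose an admissible weight $w_c$ of mass ν/2. Take a maximal family of these centers, called anchors, such that $Q[w_ow_{o'}]\le\nu^2/8$ for distinct anchors o and o′. If there are J anchors, then

$$(J\nu/2)^2\le Q\Big[\big(\textstyle\sum_ow_o\big)^2\Big]\le J\nu+J^2\nu^2/8,$$

so J ≤ 8/ν.

Attach each center c to an anchor o with $Q[w_cw_o]>\nu^2/8$. This is possible by maximality, an anchor being attached to itself. The weight $\min(w_c,w_o)\ge w_cw_o/2$ is admissible at both centers and has mass at least ν²/16. Lemma 1(b) gives

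$$|c-o|\le\varrho:=2\min\big(\sqrt D,\ (32\lambda/\nu^2)^{1/4}\big).$$

This proves (i) within the group of centers attached to o. Over all values of ν, there are at most 16/η² groups. With $\kappa=1+\sqrt{\nu/\lambda}$, we also have

$$\nu\varrho^2\lesssim\sqrt\lambda,\qquad \kappa\sqrt\nu\,\varrho^2\lesssim1 .\tag{5}$$

*Change of density.* Fix a group, with anchor o, and let W be the set of all weights admissible at one of its centers. If w ∈ W is admissible at c, then Lemma 1(b) gives $\|Q[wzz^T]\|\le\min(\nu D,\sqrt{2\lambda})\le\nu\varrho^2$. Since $(x-o)(x-o)^T\preceq2zz^T+2(c-o)(c-o)^T$,

$$\|Q[w(x-o)(x-o)^T]\|\le4\nu\varrho^2 .$$

Let U be the union of the supports of the members of W. Let $\bar w$ maximize $Q[\mathbf 1_U\ln w]$ over the closed convex hull of W. It is positive on U. Differentiating along the segment from $\bar w$ to any w ∈ W shows that $Q[\mathbf 1_Uw/\bar w]\le1$.

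Put $\Sigma=Q[\bar w(x-o)(x-o)^T]$, so that ‖Σ‖ ≤ 4νϱ² by convexity. By Cauchy–Schwarz and w ≤ 2,

$$Q\big[w\,|\langle x-o,u\rangle|\big]\le\sqrt2\,|\Sigma^{1/2}u|\qquad\text{for all }w\in W,\ u\in\mathbb R^d.\tag{6}$$

*Cells.* For c and c′ in the group, $\tau=-2\langle x-o,c-c'\rangle+|c-o|^2-|c'-o|^2$. Hence, for all w ∈ W,

$$\kappa_wQ[w|\tau|]\le2\sqrt2\,\big|\kappa\Sigma^{1/2}(c-c')\big|+\kappa\nu\,\big||c-o|^2-|c'-o|^2\big| .$$

By (5), $\|\kappa^2\varrho^2\Sigma\|\lesssim1$. So (T4) splits the vectors $\kappa\Sigma^{1/2}(c-o)$ into $\exp O(\eta^{-8})$ sets of diameter at most η²/6. The numbers κν|c − o|² are O(1), so they lie in O(η⁻²) intervals of length η²/2. In each cell of the common refinement, the right-hand side above is at most η².

*Property (ii).* Write

$$b(v)=\frac{Q[v(x-o)]}{\sqrt{2\lambda Q[v]}}+\sqrt{\frac{Q[v]}{2\lambda}}\,(o-c_0).$$

By (6) and Q[v] ≥ η², the first term lies in the image of the unit ball under $(\Sigma/(\lambda\eta^2))^{1/2}$. By (5), $\|\Sigma/(\lambda\eta^2)\|^2\lesssim\lambda^{-1}\eta^{-4}$. Thus (T4) with $\varepsilon=\eta\lambda^{-1/4}$ gives $\exp O(\eta^{-8})$ sets. The second term lies in a segment of length $O(\lambda^{-1/4})$, which costs a further factor O(1/η). Finally, the bound on |b(v)| follows from Lemma 1(b) and (i). □

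We now bound the complexity of the two kinds of classes that arise inside a cell.

**Lemma 4.**

(a) The class of all $\ell_{\theta,A}$ with A ⪰ 0 and ‖A‖ ≤ r satisfies $\mathcal R\lesssim(1+Dr)/\sqrt n$.

(b) Fix a point c₀ and a symmetric matrix Γ₀. Consider the losses $\ell_{\theta,A}$ with $A=\Gamma+aa^T$, where

$$\Gamma\succeq0,\quad\|\Gamma-\Gamma_0\|\le r,\quad|c-c_0|\le4\sqrt D,\quad|a|\le\alpha,\quad|\Gamma(c-c_0)|\le\alpha .$$

This class satisfies $\mathcal R\lesssim(1+Dr+\sqrt D\,\alpha)/\sqrt n$.

*Proof.* (a) Let $g_1=e^{-|z|^2/D}$ and $g_2=g_1\,z^TAz$. For every c,

$$e^{-|x-y|^2/D}=g_1(x)g_1(y)\sum_{j\ge0}\frac{(2/D)^j}{j!}\langle z_x,z_y\rangle^j .$$

So g₁ and g₂ have norms at most 1 and Dr in the Hilbert space of this Gaussian kernel, and that space does not depend on c.

Let $\bar g_1$ and $\bar g_2$ be their values clipped to [1/e, 1] and [0, 1] respectively. Then

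$$\ell_{\theta,A}=[R+D\ln\bar g_1-\bar g_2/\bar g_1]_+ .$$

Indeed, clipping occurs only if $z^TAz>1$ or |z|² > D. The latter forces D = 1, and in both cases the two sides vanish. Now apply (T3) to (R, g₁, g₂).

(b) Let y = x − c₀ and u = c − c₀. All losses vanish at the points with |y| > 5√D, so we discard those points. We have $\ell_{\theta,A}=[\min(1,t_1)-\min(1,t_2^2)]_+$, where

$$t_1=-|y|^2-y^T\Gamma_0y-y^T(\Gamma-\Gamma_0)y+2\langle u+\Gamma u,y\rangle+\big(R-|u|^2-\langle\Gamma u,u\rangle\big),$$

$$t_2=\langle a,y\rangle-\langle a,u\rangle .$$

This identity holds because $t_1=R-|z|^2-z^T\Gamma z\le1$. The first two terms of t₁ are fixed functions of x. The five other terms of t₁ and t₂ are linear in $yy^T$, y or 1, and each product of norms is $O(1+Dr+\sqrt D\alpha)$. Apply (T3). □

We can now control all the learned losses on the double sample. The last step of the proof is the usual localization argument [1,16].

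**Proposition 1.** For t ≥ 1, with probability at least $1-2e^{-t}$ over σ,

$$\max_{\theta\in\Theta}|X(\ell^{\omega_\sigma}_\theta)|\lesssim\frac kn+\frac{m^{3/8}+\sqrt t}{\sqrt n}.$$

*Proof.* We may assume t ≤ n, since the left-hand side is at most 1. We distinguish two cases.

- *Case I: ln p ≤ k.* Put $\eta_0=n^{-1/2}$ and h = k + ln(2n). Partition Θ according to the center and to intervals of length 1/n for R and β.
- *Case II: ln p > k.* Put $\eta_0=(1+k)^{-1/8}$ and h = 1 + k. Use the partition of Lemma 3 at scale η₀.

In both cases there are exp O(h) cells of pairwise η₀-close parameters. Choose a representative in each cell, and let π(θ) be the representative of the cell of θ.

*Step 1: the representatives.* By Lemmas 2 and 3, the class $\{\ell^*_{\pi(\theta)}\}$ has entropy $O(\eta^{-8})$ at radius O(η). In Case I, Lemma 2 with c = c′ also bounds this entropy by O(ln p + ln(2/η)). In Case II, the number of cells bounds it by O(1 + k). It is therefore always $O(\min(\eta^{-8},m)+\ln(2/\eta))$. Moreover,

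$$\int_0^\infty\min(\eta^{-4},\sqrt m)\,d\eta=\tfrac43m^{3/8}.$$

By (T1) and (T2), with probability at least $1-e^{-t}$,

$$\max_\theta|X(\ell^*_{\pi(\theta)})|\lesssim(m^{3/8}+\sqrt t)/\sqrt n.\tag{7}$$

*Step 2: inside the cells.* For a density ω, let $e(\omega)=\max_{\theta\in\Theta}E_\theta(A^\omega_\theta)$. We have e(1) = 0, and e(ω) ≤ 2 by Lemma 1(b). For η ≥ η₀, define

$$\mathcal H_\eta=\{\ell^\omega_\theta-\ell^*_{\pi(\theta)}:\ \theta\in\Theta,\ \omega\text{ a density with }e(\omega)\le\eta^2\}.$$

This class does not depend on σ. By Lemmas 1(c) and 2, its members have norm O(η). We claim that it is a union of exp O(h) classes, each satisfying

$$\mathcal R\lesssim(1+m^{1/4}+\eta\sqrt k)/\sqrt n .\tag{8}$$

Fix a cell, with representative θ₀ whose center is c₀. Subtracting the fixed function $\ell^*_{\theta_0}$ changes 𝓡 by at most $n^{-1/2}$, so it suffices to consider the losses $\ell^\omega_\theta$. Write $A=A^\omega_\theta=A(c,w)$, and let v be given by Lemma 2 for θ′ = θ₀. Put $r=\eta/\sqrt\lambda$, so that $Dr=\eta\sqrt k$. Lemma 1(b), Lemma 2, and Lemma 1(c) at θ₀ give

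$$\|A(c,w-v)\|+\|A(c_0,v)-A^*_{\theta_0}\|\lesssim r .\tag{9}$$

In Case I we have c = c₀, so $\|A-A^*_{\theta_0}\|\lesssim r$. Lemma 4(b) with α = 0 gives (8).

In Case II, the solutions with Q[w] ≤ 4η₀² satisfy ‖A‖ ≲ r, and Lemma 4(a) handles them. For the others, the cell is not light and Q[v] ≥ η₀². Set

$$a=\frac{Q[v(x-c)]}{\sqrt{2\lambda Q[v]}},\qquad b=b(v),\qquad\Gamma=A-aa^T .$$

The matrices $A(c,v)-aa^T$ and $A(c_0,v)-bb^T$ both equal Q[v]/(2λ) times the covariance matrix of x under the normalized weight v. Thus 0 ⪯ Γ ⪯ A, and by (9), Γ is within O(r) of $A^*_{\theta_0}-bb^T$.

Split the solutions according to the set of Lemma 3(ii) that contains b. Within one set, $bb^T$ varies by $O(\eta_0\lambda^{-1/2})$, so Γ stays within O(r) of a fixed matrix. By Lemmas 1(b) and 3(i),

$$|a|\le\|A\|^{1/2}\lesssim\lambda^{-1/4},\qquad|\Gamma(c-c_0)|\le\sqrt{Q[w]/(2\lambda)}\;|c-c_0|\lesssim\lambda^{-1/4}.$$

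Since $\sqrt D\lambda^{-1/4}=k^{1/4}=m^{1/4}$, Lemma 4(b) gives (8). This proves the claim.

*Step 3: localization.* Let $\eta_j=2^j\eta_0$, where j runs from 0 to the first index with $\eta_j\ge2$. There are O(h) such indices. Put $Z_j=\sup_{f\in\mathcal H_{\eta_j}}|X(f)|$. By (8), (T2) and a union bound, with probability at least $1-e^{-t}$,

$$Z_j\lesssim\frac{1+m^{1/4}+\eta_j\sqrt{h+t}}{\sqrt n}\qquad\text{for all these }j.\tag{10}$$

On this event, let j be the smallest index with $e(\omega_\sigma)\le\eta_j^2$. Both $\ell^{\omega_\sigma}_\theta-\ell^*_{\pi(\theta)}$ and $\ell^*_\theta-\ell^*_{\pi(\theta)}$ belong to $\mathcal H_{\eta_j}$. The optimality of $A^{\omega_\sigma}_\theta$ gives

$$E_\theta(A^{\omega_\sigma}_\theta)\le\beta X(\ell^{\omega_\sigma}_\theta-\ell^*_\theta)\le2Z_j .$$

Hence $\eta_j^2\le\eta_0^2+4e(\omega_\sigma)\le\eta_0^2+8Z_j$. Inserting this into (10) and solving for $Z_j$, we find

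$$Z_j\lesssim\frac{1+m^{1/4}}{\sqrt n}+\eta_0\sqrt{\frac{h+t}n}+\frac{h+t}n .$$

The last term is $O(k/n+\sqrt{t/n})$. In Case I, the middle term is at most the last one. In Case II, it is $O\big((m^{3/8}+\sqrt t)/\sqrt n\big)$. Adding (7) completes the proof. □

We can now state the main result.

**Theorem 1.** Let n ≥ 1, B, λ > 0 and δ ∈ (0, 1). Let P, 𝒞, p and D be as in Section 2.1, and let k = D²/(λB). With probability at least 1 − δ over S, simultaneously for all c ∈ 𝒞, all μ > 0 and all Frobenius weights in [λ, 2λ], the solution (M, R) of (2) satisfies

$$|L(M,R)-L_S(M,R)|\ \lesssim\ \frac{D^2}{\lambda n}+B\,\frac{\min(k,\ln p)^{3/8}}{\sqrt n}+B\sqrt{\frac{\ln(2/\delta)}n}.$$

*Proof.* Take a finite set Θ, put t = ln(3/δ), and let ε be the bound of Proposition 1, including its constant. Let 𝓔 be the event that, for some θ ∈ Θ, the true and empirical means of the loss learned on S differ by more than $2\varepsilon+n^{-1/2}$.

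On 𝓔, take the first such θ, and draw an independent sample S′ of size n. By Chebyshev's inequality, with conditional probability at least 3/4, the mean of this loss on S′ is within $n^{-1/2}$ of its true mean. Its means on S and S′ then differ by more than 2ε.

The law of (S, S′) is invariant under swapping pairs, and the difference of the two means is 2X. Proposition 1 therefore gives $\frac34\Pr(\mathcal E)\le2e^{-t}$, so Pr(𝓔) ≤ δ.

The bound does not depend on Θ. By taking an increasing union, it extends to a countable dense subset of 𝒞 × [0, 1] × [1/2, 1]. The minimizer is unique and bounded, hence continuous in θ, and the two risks are continuous by bounded convergence. So the bound holds for every θ, and the reduction of Section 2.2 concludes. □

Under the assumptions of [12], we have D²/(λn) ≤ γ. Up to universal constants, Theorem 1 therefore implies (1), and with it the main theorem of [12], for all values of the parameters.

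The experiments of [12] tune λ and μ separately at each center. The next result covers any such tuning.

**Corollary 1.** Let P, 𝒞 and D be as in Section 2.1, for instance 𝒞 = ℝᵈ and D = B. With probability at least 1 − δ, simultaneously for all c ∈ 𝒞 and all λ, μ > 0, the solution of (2) satisfies

$$|L(M,R)-L_S(M,R)|\lesssim B\left(\frac kn+\frac{k^{3/8}}{\sqrt n}+\sqrt{\frac{\ln(2/\delta)}n}\right),\qquad k=\frac{D^2}{\lambda B}.$$

*Proof.* For each j ≥ 1, apply Theorem 1 with k = 2ʲ and failure probability δ/(4j²). This covers all k ≥ 1 with total failure probability at most δ/2. The additional term is absorbed because $\sqrt{\ln j}\lesssim2^{3j/8}$.

If k ≤ 1, Lemma 1(b) gives D‖M − I‖ ≤ 1. All these solutions lie in the fixed class of Lemma 4(a) with Dr = 1. By (T2) and the symmetrization above, the gap on this class is $O(\sqrt{\ln(2/\delta)/n})$ with probability at least 1 − δ/2. □

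## 4. Worst-case distributions

We now show that the three terms of Theorem 1 are needed. Throughout this section D = B, and the proofs use B = 1 and μ ≥ 1.

When R is left unconstrained, the optimality conditions of (2) read

$$M=I+A(c,w),\qquad R=1-\frac{Q[w]}{2\mu}.\tag{11}$$

Here Q is the training measure, and w ∈ [0, 1] equals 1 strictly inside the ellipsoid and 0 strictly outside. These conditions force R ∈ [1/2, 1], so they also characterize the solution of the constrained problem.

### 4.1. A family of centers with a large gap

The construction uses q orthogonal planes. In each plane, a small displacement of the center decides which of two points supports the ellipsoid. This choice tilts the ellipsoid, and changes the loss of two other points by a much larger amount.

**Proposition 2.** There is a universal q₀ with the following property. For every integer q with q₀ ≤ q ≤ min(k, n), there are a finitely supported distribution and $2^q$ centers in $\mathbb R^{2q}$ such that, with probability at least 1/2, the solution at one of the centers satisfies $L-L_S\gtrsim q^{3/8}/\sqrt n$.

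*Proof.* Let $\varepsilon=q^{-1/4}$, and let $e_1,e'_1,\dots,e_q,e'_q$ be an orthonormal basis. Define

$$y_j^\pm=\pm e_j+\sqrt\varepsilon\,e'_j,\qquad u_j^\pm=\tfrac12(\pm e_j+e'_j),\qquad c_\zeta=\varepsilon^3\sum_{j=1}^q\zeta_je_j\quad(\zeta\in\{\pm1\}^q).$$

All points and centers will be multiplied by a factor t > 0, and P is uniform on the 4q resulting points.

*The population solution.* We first solve (2) with L in place of $L_S$, at $c=c_{(1,\dots,1)}$. Set w = 0 on the points $y_j^-$ and w = 1 on the 3q others, and put R = 1 − 3/(8μ) ≥ 5/8. For M = I + A(c, w), computed after scaling, the squared Mahalanobis distance from tx to tc is

$$\Phi(x)=t^2|x-c|^2+T\,H(x),\qquad T=\frac{t^4}{8\lambda q},\qquad H(x)=\sum_{x':\,w(x')=1}\langle x-c,x'-c\rangle^2 .$$

For a point x of the j-th plane, write $x_{(1)}=\langle x,e_j\rangle$. Since |c|² = ε²,

$$\langle x-c,x'-c\rangle=\langle x,x'\rangle+\varepsilon^2\big(1-\varepsilon(x_{(1)}+x'_{(1)})\big).$$

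We sum the squares over the j-th plane and over the q − 1 other planes, using ε⁴ = 1/q. This gives

$$H(x)=\langle x,y_j^+\rangle^2+\tfrac12|x|^2+3-2\varepsilon-6\varepsilon x_{(1)}+O(\varepsilon^2).$$

In particular,

$$H(y_j^+)=\tfrac92+O(\varepsilon),\qquad H(y_j^-)-H(y_j^+)=8\varepsilon+O(\varepsilon^2),$$

$$H(u_j^\pm)=\tfrac72+O(\sqrt\varepsilon),\qquad H(u_j^+)-H(u_j^-)=\sqrt\varepsilon+O(\varepsilon).$$

For large q₀ we also have $|y_j^--c|>|y_j^+-c|>|u_j^\pm-c|$. Hence $\Phi(y_j^-)>\Phi(y_j^+)>\Phi(u_j^\pm)$ for every t > 0. Choose t so that $\Phi(y_j^+)=R$. Then (11) holds, and (M, R) is the population solution.

As $1\le|y_j^+-c|^2\le2$, we have t² ≤ 1. If t² ≥ 1/8, then T ≥ 1/512, because λq ≤ 1. Otherwise $TH(y_j^+)\ge R-1/4\ge3/8$. In both cases T ≳ 1, and for large q₀,

$$\Delta:=\Phi(u_j^+)-\Phi(u_j^-)=T\big(\sqrt\varepsilon+O(\varepsilon)\big)-2\varepsilon^3t^2\gtrsim q^{-1/8}.$$

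The reflections $e_j\mapsto-e_j$ preserve P. The population solution at the center $tc_\zeta$ therefore has loss 0 at $ty_j^\pm$ and loss $\bar\ell\mp\zeta_j\Delta/2$ at $tu_j^\pm$. Here $\bar\ell\in[0,1]$ does not depend on j or ζ.

*The gap.* Fix a center. Let F and $F_S$ be the population and empirical objectives, with minimizers (M\*, R\*) and (M, R). Then

$$(L-L_S)(M,R)=(F-F_S)(M,R)\ge(F-F_S)(M^*,R^*)=(L-L_S)(M^*,R^*).$$

Let $n_j^\pm$ be the number of occurrences of $tu_j^\pm$ in S, and take $\zeta_j$ to be the sign of $n_j^+-n_j^-$. The gap at this center is at least

$$\bar\ell\Big(\frac12-\frac1n\sum_j(n_j^++n_j^-)\Big)+\frac\Delta{2n}Y,\qquad Y=\sum_j|n_j^+-n_j^-| .$$

By Chebyshev's inequality, the first term is at least −2/√n with probability at least 15/16.

Each $n_j^+-n_j^-$ is centered, with variance V = n/(2q) ≥ 1/2 and fourth moment at most V + 3V² ≤ 5V². Hölder's inequality gives $\mathbb EY\ge q\sqrt{V/5}=\sqrt{nq/10}$. Changing one observation changes Y by at most 2, so Var Y ≤ 2n by the Efron–Stein inequality [2]. For large q₀, it follows that $Y\ge\sqrt{nq}/4$ with probability at least 3/4.

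With probability at least 1/2, the gap is thus at least $(\Delta\sqrt q/8-2)/\sqrt n\gtrsim q^{3/8}/\sqrt n$. □

### 4.2. The matching lower bound

**Theorem 2.** There is a universal δ₀ > 0 such that the following holds. Let n, p ≥ 1 be integers, B, λ > 0, μ ≥ 1/B, δ ∈ (0, δ₀], and k = B/λ. There are a dimension d, a finitely supported distribution P on ℝᵈ and a set of at most p centers such that, with probability at least δ, the solution of (2) at one of these centers satisfies

$$L(M,R)-L_S(M,R)\ \gtrsim\ B\min\left\{1,\ \frac kn+\frac{\min(k,\ln p)^{3/8}}{\sqrt n}+\sqrt{\frac{\ln(2/\delta)}n}\right\}.$$

*Proof.* It suffices to obtain each term, capped at 1, by a separate construction, and then to use the largest.

*Last term.* Let c = 0 and let P be uniform on {0, 2e₁}. The loss is R ≥ 1/2 at 0 and vanishes at 2e₁. The gap equals R(1/2 − n₀/n), where n₀ is binomial with parameters n and 1/2. For δ ≤ δ₀, the standard lower bound on binomial tails (see, e.g., [13]) states that $1/2-n_0/n\gtrsim\min(1,\sqrt{\ln(2/\delta)/n})$ with probability at least δ.

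*First term.* Let c = 0 and let P be uniform on $\{e_j/2:1\le j\le2n^2\}$. With probability at least 3/4, the sample points are distinct. By (11), $x^T(M-I)x$ then equals min(R − 1/4, k/(32n)) at each sample point and vanishes on the rest of the support. The unseen points have mass at least 1/2, so the gap is at least $\frac12\min(1/4,\,k/(32n))$.

*Middle term.* Let q = ⌊min(k, ln p)⌋, so that $2^q\le p$. If q < q₀, this term is dominated by the last one up to a constant. If q > n, the first term already gives a gap of constant order. In the remaining case, apply Proposition 2. □

## 5. Conclusion

We have determined, up to universal constants, the dimension-free worst-case generalization gap of ME² over p centers, for μ ≥ 1/B and small δ. The upper bound holds for every μ and needs no boundedness assumption. The cost of the centers grows like $(\ln p)^{3/8}$ and stops growing once ln p reaches B/λ. In particular, when B/λ ≥ n^{4/5}, choosing the center from the data has the same worst-case order as fixing it in advance.

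We have not optimized the constants, and our results concern the hinge risk studied in [12]. The sharp dependence on p in a fixed low dimension remains open, as does the error of the final nearest-ellipsoid classifier.

## References

[1] P.L. Bartlett, O. Bousquet, S. Mendelson, Local Rademacher complexities, Ann. Statist. 33 (2005) 1497–1537.

[2] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[3] O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002) 499–526.

[4] O. Bousquet, Y. Klochkov, N. Zhivotovskiy, Sharper bounds for uniformly stable algorithms, COLT, 2020.

[5] Q. Cao, Z.-C. Guo, Y. Ying, Generalization bounds for metric and similarity learning, arXiv:1207.5437, 2012.

[6] T.M. Cover, J.A. Thomas, Elements of Information Theory, second ed., Wiley, 2006.

[7] P. Dewasurendra, The sharp tail of uniform stability, arXiv:2608.24098, 2026.

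[8] V. Feldman, J. Vondrák, High probability generalization bounds for uniformly stable algorithms with nearly optimal rate, COLT, 2019.

[9] D.J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan, Hypothesis set stability and generalization, NeurIPS, 2019.

[10] A. Maurer, A vector-contraction inequality for Rademacher complexities, ALT, 2016.

[11] B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces Lᵖ, Astérisque 11 (1974).

[12] G. Metzler, X. Badiche, B. Belkasmi, E. Fromont, A. Habrard, M. Sebban, Learning maximum excluding ellipsoids from imbalanced data with theoretical guarantees, Pattern Recognit. Lett. 112 (2018) 310–316.

[13] S.J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990) 517–522.

[14] T. Nguyen-Cung, B.T. Nguyen, Logarithmic-free moment and generalization bounds for uniformly stable algorithms, arXiv:2608.09870, 2026.

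[15] T. Nguyen-Cung, B.T. Nguyen, Algorithmic stability I: Concentration in Hilbert space, arXiv:2611.39677, 2026.

[16] K. Sridharan, S. Shalev-Shwartz, N. Srebro, Fast rates for regularized objectives, NIPS, 2008.

[17] N. Verma, K. Branson, Sample complexity of learning Mahalanobis distance metrics, NIPS, 2015.
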